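# Limits of local approximate inference: a superpolynomial lower bound on trees and a treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Shah approximate the MAP assignment and the log-partition function of a pairwise Markov random field within a factor $1\pm\varepsilon$ by solving small components separately. On minor-excluded graphs of bounded degree, their components have $2^{O(1/\varepsilon)}$ nodes. We ask how many potentials an arbitrary algorithm must read, either to label one node or to estimate the log-partition function. Potentials are arbitrary non-negative functions. The graph and the maximum of each potential are known in advance, and computation is free.

We show that polynomially many probes do not suffice even on binary trees with six labels: both tasks need $(1/\varepsilon)^{(1-o(1))\log\log(1/\varepsilon)}$ probes. This cannot be raised to an exponential bound. For fixed treewidth, degree and alphabet, we give an algorithm with $\exp(\log^{O(1)}(1/\varepsilon))$ probes, although decompositions of trees require exponentially large components. Planar graphs of degree three with two labels, in contrast, need $2^{\Omega(1/(\varepsilon\log^3(1/\varepsilon)))}$ probes.

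For a proper minor-closed class, a fixed degree bound of at least three and a fixed alphabet, the probe complexity is therefore quasi-polynomial if the class has bounded treewidth, and $\exp(\varepsilon^{-1+o(1)})$ otherwise. The lower bounds use no complexity assumption.

## I. Introduction

An inference algorithm is local if it labels a node after examining a part of the model whose size depends on the accuracy but not on the number of nodes. Jung and Shah [1] obtain such algorithms for Markov random fields (MRFs). They delete each edge with small probability and solve the remaining components exactly. For minor-excluded graphs of bounded degree, the component size is exponential in $1/\varepsilon$. This paper determines when that much of the model has to be read, and shows that a polynomial amount is too little even on trees.

### A. Previous work

The decomposition in [1] comes from Klein, Plotkin and Rao [2]. Exponentially large components cannot be avoided, even on trees; see Dvořák and Sereni [3] and Section II-A. This limits decompositions, but it does not limit algorithms that sample within a component. The difficulty comes from potentials of very different strengths. For unweighted graphs, components of polynomial size suffice, and Kumar, Seshadhri and Stolman [4] find them locally.

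Strong query lower bounds are known for constraint satisfaction [5] and local matching [6], but their instances do not exclude a fixed minor. The closest result on trees is due to Fischer, Goldhirsh and Lachish [7]. They give read-once formulas over four symbols for which testing satisfaction needs a number of adaptive queries logarithmic in the depth. Cutting a tree every $O(1/\varepsilon)$ levels is affordable in our problem, so that bound alone is far too small here.

On the algorithmic side, inference on a weighted tree is a stochastic control problem with horizon $O(1/\varepsilon)$. Sparse sampling [8] has cost exponential in the horizon. For the special case of optimal stopping, the method of Goldberg and Chen [9] has cost exponential in a power of the inverse accuracy.

### B. Contributions

All results concern the probe model of Section II-C, in which the graph and the maximum of every potential are known. They hold for both MAP and the log-partition function.

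1. On trees of maximum degree three with six labels, $(1/\varepsilon)^{(1-o(1))\log\log(1/\varepsilon)}$ probes are necessary (Theorem 1).
2. On planar graphs of maximum degree three with two labels, $2^{\Omega(1/(\varepsilon\log^3(1/\varepsilon)))}$ probes are necessary (Theorem 2). So the amount read by the algorithm of [1] is optimal up to a polylogarithmic factor in the exponent.
3. For fixed treewidth, degree and alphabet, $\exp(\log^{O(1)}(1/\varepsilon))$ probes suffice (Theorem 3).

The last two give a dichotomy for proper minor-closed classes (Theorem 4). The hard instances have potentials of exponentially varying strength, as [1] allows. For the log-partition function they are taken at low temperature.

Several ingredients come from elsewhere. The hidden level in Section IV-A, and the gate that recognizes balanced subtrees, are adapted from [7]. We make the parity of that level carry a secret, so that the construction can be iterated. The composition argument resembles those for conflict complexity [10]. Section IV-B uses Shamir's secret sharing [11] and the exclusive-or crossover [12]. The price updates in Section V-B follow packing algorithms for multicommodity flow [13], [14].

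### C. Outline

Section II defines the model. Section III gives a general method for building hard instances, and Section IV applies it to trees and planar graphs. Section V gives the quasi-polynomial algorithm. Section VI derives the dichotomy.

### D. A suggested reading order

The lower bound on trees needs only the definitions and Sections III and IV-A. Section V is independent of Sections III and IV.

## II. Preliminaries

This section fixes the definitions and restates the method of [1] in terms of probes. We write $\log$ for the binary logarithm. Asymptotic statements are for $\varepsilon\to0$.

### A. Graphs

A $(\delta,\Delta)$ *decomposition* of $G=(V,E)$ is a random set of edges that contains each edge with probability at most $\delta$, and whose removal always leaves components of at most $\Delta$ nodes. We use three known facts.

* **(F1)** For a fixed proper minor-closed class and a fixed degree bound, every graph has a $(\delta,2^{O(1/\delta)})$ decomposition [1, Section III-C], [2].
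* **(F2)** An $n$-node graph of treewidth $\tau$ has a rooted binary tree decomposition of depth $O(\log n)$ with at most $3\tau+3$ nodes per bag [15].
* **(F3)** A minor-closed class of unbounded treewidth contains all planar graphs [16].

The exponential in (F1) is necessary. In a complete binary tree of depth $D$, give weight $2^{-j}$ to the edge above each node of depth $j$. A component whose top node has depth $j$ retains weight at most
$$2^{-j}\sum_{i\ge1}\min(1,\Delta2^{-i})\le2^{-j}(\log\Delta+2).$$
Unless it contains the root, the edge above it is removed. Hence $(1-\delta)D\le(\delta D+1)(\log\Delta+2)$, and letting $D\to\infty$ gives $\log\Delta\ge1/\delta-3$.

### B. Markov random field

An MRF on an $n$-node graph has a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and non-negative potentials $\phi_v$ and $\psi_{uv}$. Put
$$\mathcal H(x)=\sum_v\phi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v),\qquad \mathcal H^*=\max_x\mathcal H(x),\qquad Z=\sum_xe^{\mathcal H(x)}.$$
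The *weight* of a potential is its maximum. Let $W$ be the total weight and $U=W+n\ln|\Sigma|$. A uniformly random assignment, together with Jensen's inequality, gives
$$W/|\Sigma|^2\le\mathcal H^*\le W,\qquad U/|\Sigma|^2\le\ln Z\le U.\tag{1}$$

### C. Probe complexity

An algorithm knows $G$, $\Sigma$, $\varepsilon$ and all the weights. A *probe* returns one whole potential. Probes may be adaptive and randomized, and nothing else is charged. There are two tasks.

* **Local MAP.** Each node $v$ makes at most $Q$ probes and outputs $\hat x_v$. The nodes share random coins but not answers. We require $\mathbb E\,\mathcal H(\hat x)\ge(1-\varepsilon)\mathcal H^*$.
* **Log-partition.** With at most $Q$ probes in total, output a number within $\varepsilon\ln Z$ of $\ln Z$, with probability at least $2/3$.

**Lemma 1.** *Fix $\Sigma$ and let $\delta=\varepsilon/(24|\Sigma|^2)$. Suppose $G$ has a $(\delta,\Delta)$ decomposition. Suppose that on each subgraph with at most $\Delta$ nodes and parameters $W',U',Z'$, $Q$ probes suffice both for local MAP with expected loss at most $\delta W'$, and for estimating $\ln Z'$ within $\delta U'$ with probability $1-\delta^3$. Then $O(Q/\varepsilon^2)$ probes suffice for both tasks on $G$.*

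*Proof.* Fix an outcome of the decomposition that removes weight at most $\delta W$. The removal changes $\mathcal H^*$ and $\ln Z$ by at most $\delta W$. Solving MAP on each component therefore loses at most $2\delta W$ in expectation.

For $\ln Z$, sample $\lceil2/\delta^2\rceil$ components with probabilities proportional to their parameters $U_i$. Average the estimates of $(\ln Z_i)/U_i\in[0,1]$, and multiply by $\sum_iU_i$. By Chebyshev's inequality and a union bound, the total error is at most $3\delta U$ with probability at least $3/4$. Now apply (1). ∎

Reading entire components and using (F1) gives the $2^{O(1/\varepsilon)}$ bound of [1] in this model.

## III. Hiding a secret in a tree

We build fields whose root has a correct label that is hard to find and costly to get wrong.

### A. Simulators

Let $(\mu_s)_{s\in A}$ be distributions on words $y$, indexed by a set $A\supseteq\{0,1\}$ of *secrets*. A *simulator* is a randomized procedure that answers queries for entries of $y$. It starts without knowing $s$, but it may *ask* for $s$ at any time. For every $s$ and every querying strategy, its answers must be distributed as if $y\sim\mu_s$.

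Let $N$ count the queries made until the strategy stops or the simulator asks, including the query that causes it to ask. The simulator has *gain* $g$ if
$$\Pr[\text{ask}]\le\mathbb E N/g$$
for every strategy whose coins are independent of the simulator's.

**Lemma 2.** *Suppose $(\mu_s)$ has a simulator of gain $g$. Let $I_y$ be MRFs with a common graph and common weights, in which each potential depends on at most one entry of $y$. Let $o$ be a node whose potential is independent of $y$, and let $\sec$ be a function on $\Sigma$. Suppose there are $M\ge\Gamma>0$ such that, for $s\in\{0,1\}$ and every $y$ in the support of $\mu_s$,*
$$\mathcal H^*=M,\qquad\text{and}\qquad\mathcal H(x)\le M-\Gamma\ \text{ whenever }\sec(x_o)\ne s.$$
*Then for $\varepsilon\le\Gamma/(8M)$, both tasks on this graph need more than $g/4$ probes in the worst case.*

*Proof.* An algorithm with at most $g/4$ probes makes the simulator ask with probability at most $1/4$. Its output distributions under $\mu_0$ and $\mu_1$ are therefore within $1/4$ in total variation.

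For MAP, this means that $\sec(\hat x_o)\ne s$ with probability at least $3/8$ for some $s$. On some instance the expected loss is then at least $3\Gamma/8>\varepsilon M$.

For the log-partition function, add $\Gamma\mathbf 1[\sec(x_o)=0]$ to $\phi_o$. The optimum becomes $M+\Gamma$ under $\mu_0$ and $M$ under $\mu_1$. Multiply all potentials by a number $\kappa$ with $n\ln|\Sigma|\le\kappa\Gamma/2$. Then $\ln Z\ge\kappa(M+\Gamma)$ in the first case and $\ln Z\le\kappa(M+\Gamma/2)$ in the second. Since $(1-\varepsilon)(M+\Gamma)>(1+\varepsilon)(M+\Gamma/2)$, a valid estimator has output distributions at distance at least $1/3$. This is a contradiction. ∎

### B. Stages

A *stage* of depth $\ell$ consists of:

* a label set $\Sigma$ and a map $\sec:\Sigma\to A\cup\{*\}$ whose image contains $A$;
* a constraint on each edge of the complete binary tree of depth $\ell$, where an edge into a leaf sees only the secret of the leaf's label;
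* distributions $(\mu_s)_{s\in A}$ on words over $A$ indexed by the leaves.

Every $y$ in the support of $\mu_s$ must be the word of leaf secrets of some labeling that has root secret $s$ and violates no edge.

Given $y$ and a labeling $x$, call a leaf $c$ *spoiled* if $\sec(x_c)\ne y_c$ or if the path from the root to $c$ contains a violated edge. The stage has *distance* $\alpha$ if at least an $\alpha$ fraction of the leaves are spoiled whenever $y$ is in the support of $\mu_s$ and the root secret of $x$ is not $s$. It has *gain* $g$ if $(\mu_s)$ has a simulator of gain $g$.

### C. Composition

Stack $h$ stages, identifying each leaf of one stage with the root of a copy of the next. The result is a binary tree of depth $D=h\ell$. Let $\mu_s^0$ be the point mass at $s$. To sample $\mu_s^h$, draw $z\sim\mu_s$, and then draw independently from $\mu_{z_c}^{h-1}$ below each leaf $c$ of the top stage.

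Define the MRF $I_y$ as follows. The edge above a node of depth $j$ pays $2^{-j}$ if its constraint holds, and zero otherwise. A leaf $v$ pays $2^{-D}\mathbf 1[\sec(x_v)=y_v]$.

**Lemma 3.** *Let the stage have distance $\alpha$ and gain $g$.*

*(a) For $y$ in the support of $\mu_s^h$, the optimum of $I_y$ is $D+1$, and every labeling whose root secret is not $s$ loses at least $\alpha^h$.*

*(b) The family $(\mu_s^h)$ has a simulator of gain $g^h$.*

*Proof.* Both statements are immediate for $h=0$, and we use induction on $h$.

(a) All constraints can be satisfied, one stage at a time, and the total weight is $D+1$. Now suppose the root secret is wrong. Divide the weight of each edge of the top stage equally among the leaves of that stage below it. Each share is $2^{-\ell}$. A spoiled leaf either receives a share from a violated edge, or has the wrong secret. In the second case its subtree loses at least $2^{-\ell}\alpha^{h-1}$. There are at least $\alpha2^\ell$ spoiled leaves, so the loss is at least $\alpha^h$.

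(b) Run one simulator for the top stage and an independent simulator of gain $g^{h-1}$ below each of its leaves. Pass each query to the appropriate lower simulator. When the simulator below $c$ asks for its secret, query the top simulator at $c$. To see that the answers have the right law, replace the top simulator by a true sample, and then replace the lower simulators one at a time.

Stop the system when the top simulator asks. For any one simulator, until it asks, the rest of the system is a querying strategy with independent coins. Let $N_c$ count the queries passed to the simulator below $c$. Then
$$\Pr[\text{top asks}]\le\frac1g\sum_c\Pr[c\text{ asks}]\le\frac1{g^h}\sum_c\mathbb EN_c=\frac{\mathbb EN}{g^h}.\qquad∎$$

## IV. Lower bounds

We use two stages. The first has constant distance and growing gain. The second has constant gain and distance close to one.

### A. Trees with six labels

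**Lemma 4.** *For every $k\ge2$ there is a stage with six labels, depth $\ell=2^{2k+1}$, distance $1/2$ and gain $k/2$.*

*Proof.* Take $A=\{0,1\}$. There are four *values*: $0,1,B_0,B_1$. A label is a pair listing the values demanded of the two children. The six labels, and their own values at depth $i$, are:

| label | $00$ | $11$ | $01$ or $10$ | $B_0B_0$ | $B_1B_1$ |
|---|---|---|---|---|---|
| value | $0$ | $1$ | $B_{i\bmod2}$ | $B_0$ | $B_1$ |

The secret of a label is $s$ if its value at depth zero is $B_s$, and $*$ otherwise. An edge into an internal node requires that node to have the demanded value. An edge into a leaf requires the demanded value to be a bit equal to the leaf's secret.

To sample $\mu_s$, choose $m$ uniformly from $\{0,\dots,\ell/2-1\}$ and put $j=2m+s$. Give the label $B_sB_s$ to all nodes of depth less than $j$. Give each node of depth $j$ the label $01$ or $10$, independently and uniformly. Copy the resulting bits down to the leaves. No edge is violated. The word $y$ is balanced below each node of depth at most $j$, and constant below each deeper node.

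*Distance.* Take a labeling whose root secret is not $s$. If the root has value $0$ or $1$, then $y$ equals that bit at every unspoiled leaf. So at least half the leaves are spoiled.

Otherwise the root has value $B_{1-s}$. A path to a leaf with no violated edge keeps this value until it first meets a node $u$ labeled $01$ or $10$. The depth $i$ of $u$ has parity $1-s$, so $i\ne j$. At unspoiled leaves, $y$ must be $0$ below one specified child of $u$ and $1$ below the other. If $i<j$, then $y$ is balanced below each child. If $i>j$, then $y$ is constant below $u$. Either way, at most half the leaves below $u$ are unspoiled. These nodes $u$ have disjoint subtrees, so the distance is $1/2$.

*Gain.* The simulator draws $m$ itself. Given a query $c$, let $i$ be the largest depth of a common ancestor of $c$ and an earlier query. For the first query put $i=-1$.

* If $i<2m$, it answers with a fresh uniform bit.
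* If $i>2m+1$, it repeats the answer to that earlier query.
* If $i\in\{2m,2m+1\}$, it asks for $s$, and from then on uses the true conditional law.

The first two rules are exact for both possible values of $j$.

Fix the strategy's coins and the stream of fresh bits. Until the simulator asks, the first $t$ queries are determined by which of the first two rules was used at each of the $t-1$ earlier steps. Each such history causes the simulator to ask at step $t$ for at most one $m$. So fewer than $2^k$ of the $2^{2k}$ values of $m$ make it ask within $k$ queries. Therefore
$$\Pr[\text{ask}]\le2^{-k}\Pr[N\ge1]+\Pr[N>k]\le\frac2k\,\mathbb EN.\qquad∎$$

**Theorem 1.** *On trees of maximum degree three with $|\Sigma|=6$, both local MAP and log-partition require*
$$(1/\varepsilon)^{(1-o(1))\log\log(1/\varepsilon)}$$
*probes in the worst case.*

*Proof.* Put $L=\log(1/\varepsilon)$, $k=\lfloor L/\log L\rfloor$ and $h=\lfloor L\rfloor-3k$. Compose $h$ stages from Lemma 4. By Lemma 3, the hypotheses of Lemma 2 hold at the root with $M=h2^{2k+1}+1$ and $\Gamma=2^{-h}$. For large $L$,
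$$8M/\Gamma\le32L\,2^{2k}\,2^{L-3k}\le1/\varepsilon.$$
So more than $\frac14(k/2)^h=2^{(1-o(1))L\log L}$ probes are needed. ∎

### B. Planar graphs with two labels

**Lemma 5.** *For every $b\ge1$ there is a stage with $4^b$ labels, depth $b$, distance $1-2^{-b}$ and gain $2$.*

*Proof.* Let $A$ be the field with $2^b$ elements, and index the leaves by $\xi\in A$. A label is a pair $(s,a)\in A^2$, with secret $s$. Edges into internal nodes require equal labels. The edge from a node labeled $(s,a)$ into the leaf $\xi$ requires the leaf's secret to be $s\xi+a$. Under $\mu_s$, put $y_\xi=s\xi+a$ with $a$ uniform.

Lines of different slopes agree at one point, which gives the distance. The simulator answers the first query uniformly and asks at the second, which gives the gain. ∎

Composing $h=2^b$ such stages gives depth $D=b2^b$, gain $2^{2^b}$, and loss at least $(1-2^{-b})^{2^b}\ge1/4$ for a wrong root secret. We now realize this tree with binary labels in the plane.

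**Theorem 2.** *On planar graphs of maximum degree three with $|\Sigma|=2$, both local MAP and log-partition require*
$$2^{\Omega\left(1/(\varepsilon\log^3(1/\varepsilon))\right)}$$
*probes in the worst case.*

*Proof.* *Step 1: plane circuits.* Consider a row of binary wires and two kinds of gates. COPY turns a wire into two adjacent copies. XOR turns two adjacent wires into their sum modulo two. Six gates exchange two adjacent wires without a crossing:
$$(x,y)\to(x,x,y,y)\to(x,x\oplus y,y)\to(x,x\oplus y,x\oplus y,y)\to(y,x).$$

It follows that every $\mathbb F_2$-linear map with $O(b)$ inputs and outputs has a plane circuit of $O(b^2)$ gates. Produce the outputs in reverse order. For each, create a zero wire at the left by adding two copies of the first input. Move it past all the inputs, adding a copy of each input whose coefficient is one. Finally, let the input wires end.

Represent each label of the composed tree by $2b$ wires, using a basis of $A$ whose first element is $1$. At an internal node $u$, the two edge constraints say that the children's labels are a fixed $\mathbb F_2$-linear function of the label of $u$ and, at the end of a stage, of $2b$ free bits. The free bits are the children's second coordinates. Replace $u$ by a plane circuit for this function, and arrange the circuits along a plane drawing of the tree.

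*Step 2: pairwise potentials.* Make each wire a binary node. Penalize a COPY gate with input $x$ and outputs $y,z$ by $(x-y)^2+(x-z)^2$. Penalize an XOR gate on wires $x,y,z$ by $(x+y+z-2t)^2$, where $t$ is a new binary node. Each penalty can be made zero if the gate is correct, and is at least one otherwise.

Multiply the penalties in the circuit of a depth-$j$ node by $2^{-j}$, the total weight of the two tree edges below it. At a leaf $v$, attach a pendant node to each of the $b$ secret wires. Charge $2^{-D}$ if it differs from its wire, and $2^{-D}$ if it differs from the corresponding bit of $y_v$.

The interaction graph of each gate can be drawn in a disc with its three wires on the boundary. So the whole graph is planar, and has maximum degree at most six. Negate the penalties, collect them into node and edge terms, and shift each term to have minimum zero. The resulting weights do not depend on $y$, and they sum to $O(b^2D)$. Total penalty zero is attainable. The penalty of any assignment is at least the loss of the tree labeling it encodes.

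*Step 3: degree three.* Replace each node of degree greater than three by a path of copies, one for each incident edge in planar order. Put its node potential on the first copy. Let each path edge pay, for equal endpoints, the total weight of the potentials that involved the original node. Resetting all copies to the first never lowers $\mathcal H$. The total weight grows by a constant factor.

Let $o$ be the first secret wire of the root, or its first copy, and let $\sec$ be the identity. Lemma 2 applies with $\Gamma=1/4$, $M=O(b^32^b)$ and gain $2^{2^b}$. Choose the largest $b$ with $b^32^b\le c/\varepsilon$, for a sufficiently small constant $c>0$. ∎

## V. A quasi-polynomial algorithm

This section shows that the bound of Theorem 1 cannot be raised beyond quasi-polynomial for any fixed alphabet.

**Theorem 3.** *Fix $\tau$, $d$ and $\Sigma$, and put $q=|\Sigma|^{3\tau+3}$. On graphs of treewidth at most $\tau$ and maximum degree at most $d$, both tasks of Section II-C can be solved with $\exp(O(\log^{12q+1}(1/\varepsilon)))$ probes. The implied constant depends on $\tau$, $d$ and $\Sigma$.*

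We first solve a control problem by induction on its number of states. A reference policy uses one state at each node, so a departure from it is a problem with one state fewer. Section V-B combines such departures. Section V-C deals with reference policies that stop too early.

### A. Some preliminaries

A *$q$-state problem* has a finite rooted tree of height at most $T$, with positive transition probabilities from each non-leaf node to its children. These define a random downward path. Let $P(v)$ be the probability that it visits $v$, and let $\mathbb E_v$ denote expectation for the path started at $v$.

At each non-leaf node there are $q$ *live* states. A controller in live state $x$ sees the next node $c$. It then chooses a live state $y$ or the stop symbol $y=\bot$, and receives a real reward $r_c(x,y)$. It must stop at a leaf, and receives nothing after stopping.

A *start* is a non-leaf node $v$ with a live state $x$. A *policy* from $(v,x)$ specifies the controller's choice at each node below $v$. Its value, written $\operatorname{val}$, is its expected total reward. The largest value is $\operatorname{OPT}(v,x)$, and a policy within $\eta$ of it is *$\eta$-optimal*. The problem has *size* $X\ge2$ if $T\le X$ and $|r|\le X$.

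The tree and the probabilities are known. Each node initially stores its own rewards. In one *round*, each node $v$ draws $m$ independent paths from $v$ to a leaf. It then updates its data using the data at its ancestors and on those paths. Two observations govern the cost.

* With the coins fixed, a node's data after $N$ rounds depend on the initial data of at most $((m+1)(T+1))^N$ nodes.
* One round estimates $\mathbb E_vf$, at every $v$, for any collection of bounded functions $f$ of the data along the path. By Hoeffding's inequality, $m$ need only be polynomial in the ratio of bound to accuracy, and logarithmic in the number of estimates and the inverse failure probability.

A policy is stored by recording its choice at each node, so one round estimates its value. Many problems, including problems on subtrees, can be processed in the same rounds. Until Section V-D, we assume that all estimates have the accuracy requested. Implied constants may depend on $q$.

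**Lemma 6.** *For a $q$-state problem of size $X$, $O(\log^{12q}X)$ rounds suffice to find a $1/X$-optimal policy from every start. The functions estimated are bounded by $X^{O(1)}$, the accuracy requested is $X^{-O(1)}$, and each node makes $\exp(O(\log^2X))$ estimates.*

For $q=0$ there are no starts. In the next two subsections we assume the lemma for $q-1$ and prove it for $q$.

### B. Improving a policy that stops only at leaves

**Lemma 7.** *Let $\beta$ be a policy from a start at the root of a $q$-state problem of size $X$, and suppose $\beta$ stops only at leaves. Let $D=\operatorname{OPT}-\operatorname{val}(\beta)$ and $1/X\le\gamma\le1$. A $(2\gamma D+1/X)$-optimal policy from that start can be found by solving $O(\gamma^{-4}\log^2X)$ successive $(q-1)$-state problems of size $X^{O(1)}$, with $O(1)$ further rounds for each.*

*Proof.* *Excursions.* An *excursion* $e$ from a non-leaf node $v$ is a policy from $(v,\beta(v))$, followed until the first later node $u$ at which it chooses $\beta(u)$ or $\bot$. If that choice is live, the excursion *occupies* the nodes of the path from $v$ to the parent of $u$. If the choice is $\bot$, it occupies all non-leaf nodes of the path from $v$ onward.

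The *advantage* $a(e)$ is the expectation under $\mathbb E_v$ of the excursion's rewards, minus the rewards of $\beta$ on steps leaving occupied nodes. Both $D$ and $|a(e)|$ are at most $2X^2$.

Excursions with disjoint occupied sets define a policy $\pi$, which follows $\beta$ elsewhere. Every policy from the given start arises in this way. Writing $v_e$ for the starting node of $e$,
$$\operatorname{val}(\pi)-\operatorname{val}(\beta)=\sum_eP(v_e)\,a(e).\tag{2}$$
For any collection of excursions, we call the right-hand side its *total advantage*.

*Prices.* Give each non-leaf node a price $\lambda_u>0$, and put $\Phi=\sum_uP(u)\lambda_u$. The *profit* of $e$ is $a(e)$ minus the expected sum of the prices of the nodes it occupies on the path. Set $\zeta=1/(4X^2)$. If every excursion has profit at most $\zeta$, then (2), applied to an optimal policy, gives
$$D\le\Phi+\zeta T.\tag{3}$$

Maximizing profit is a $(q-1)$-state problem. For a child $c$ of $u$, put $\rho_c=r_c(\beta(u),\beta(c))+\lambda_u$. Let $t_c$ be the expected sum of $\rho$ over the path strictly below $c$. Delete the state $\beta(u)$ at each non-leaf node $u$, and use the rewards
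$$r'_c(x,y)=r_c(x,y)-\rho_c,\qquad r'_c(x,\bot)=\max\{r_c(x,\beta(c)),\ r_c(x,\bot)-t_c\}-\rho_c.$$
One round estimates the $t_c$. The same formulas apply to the first step of an excursion. That step is chosen at $c$ using the estimated values of the policies computed from $c$.

We thus obtain, for every $v$, an excursion $e_v$ whose profit is within $\zeta/4$ of the maximum. Estimate its profit within $\zeta/4$, and call $v$ *active* if the estimate is at least $\zeta/4$. If $v$ is active, then $e_v$ has non-negative profit. Otherwise every excursion from $v$ has profit at most $\zeta$.

Let $\Lambda\ge2X^2$ be a sufficiently large fixed power of $X$, and put
$$R=\lceil\log_{1+\gamma}(\Lambda/\zeta)\rceil,\qquad K=\lceil R/\gamma\rceil,\qquad C=K+R.$$

---

**IMPROVE**$(\beta,\gamma)$

1. Set every price to $\zeta$.
2. Perform $K$ *phases*. In each, divide all prices by $1+\gamma$, and then perform $C$ *passes* as follows.
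   * Compute the excursions $e_v$ and the active nodes.
   * Going down from the root, select $e_v$ at each active $v$ that is not occupied by an excursion already selected in this pass.
   * At each node occupied in this pass, replace $\lambda_u$ by $\min\{\Lambda,(1+\gamma)\lambda_u\}$.
3. Call a node *overloaded* if it was occupied in more than $C$ of the $KC$ passes. Discard all selected excursions that start at overloaded nodes.
4. Going down from the root, give each remaining excursion one of $C$ colours. Avoid the colours of the other excursions that occupy its starting node.
5. Each colour defines a policy. Estimate the values within $1/(8X)$ and return the policy with the best estimate.

---

Selection and colouring at a node use only data at that node and its ancestors. Step 4 is possible because at most $C$ excursions occupy a node that is not overloaded. If two occupied sets intersect, one contains the starting node of the other. So the excursions of one colour are disjoint, and so are those of one pass.

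*Inequality (3) holds after each phase.* Prices do not fall between the passes of a phase. So if $v$ is inactive in some pass, all profits from $v$ are at most $\zeta$ when the phase ends. If $v$ is active throughout, it is occupied $C$ times. Prices never fall below $\zeta(1+\gamma)^{-K}\ge\Lambda(1+\gamma)^{-C}$, so $\lambda_v$ reaches $\Lambda$. No excursion from $v$ then has positive profit.

*Total advantage.* Let $A_{\rm pass}$ be the total advantage selected in one pass. By (2), the non-negativity of the selected profits, and the price update,
$$D\ge A_{\rm pass}\ge\sum_{u\text{ occupied}}P(u)\lambda_u\ge\frac{\Phi_{\rm new}-\Phi_{\rm old}}\gamma.\tag{4}$$
Let $\Phi_j$ be the value of $\Phi$ after phase $j$. Initially $\Phi_0\le\zeta T$. By (3) and (4), the total advantage over all passes is at least
$$\frac1\gamma\sum_{j=1}^K\Big(\Phi_j-\frac{\Phi_{j-1}}{1+\gamma}\Big)\ge\frac{K(D-\zeta T)}{1+\gamma}-\frac{\zeta T}\gamma.\tag{5}$$

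*Discarded excursions.* Suppose $u$ is occupied $i$ times and its price is never truncated at $\Lambda$. Its final price is $\zeta(1+\gamma)^{i-K}\le\Lambda$, so $i\le C$. Hence every overloaded node was occupied in some pass at a price of at least $\Lambda/2$. By (4),
$$\sum_{u\text{ overloaded}}P(u)\le4KCX^2/\Lambda.$$
At most $KC$ selected excursions start at any node. Step 3 therefore discards total advantage at most $8K^2C^2X^4/\Lambda$. Since $K,C=O(X^2\log\Lambda)$, the choice of $\Lambda$ makes this at most $1/(4X)$.

Finally, $K/C\ge1/(1+\gamma)$ and $C\ge1/\gamma$. Dividing (5) by $C$ shows that some colour has total advantage at least
$$(1-2\gamma)D-2\zeta T-\frac1{4X}\ge(1-2\gamma)D-\frac3{4X}.$$
Step 5 loses at most another $1/(4X)$. The number of passes is $KC=O(\gamma^{-4}\log^2X)$. ∎

### C. Halving the error

A nearly optimal policy may stop while the optimal one continues, and Lemma 7 gives no help beyond that point. We obtain a longer-lived reference policy by paying a bonus for survival.

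Put $J=\lceil\log T\rceil$ and $\theta=1/(32(J+1))$. For $0\le t<T$ and $w\in\{1,2,4,\dots,2^J\}$, let $r^{\eta,t,w}$ be obtained from $r$ by adding $\eta/(\theta w)$ to every reward at depths $t+1,\dots,t+w$.

**Lemma 8.** *Suppose $\eta$-optimal policies are given from every start, for $r$ and for all the $r^{\eta,t,w}$. Then $\eta/2$-optimal policies for $r$ can be found from every start by $O(J+1)$ successive batches of parallel applications of Lemma 7, with $1/\gamma=O((J+1)^2)$.*

*Proof.* Put $k_*=J+3/\theta$, $\nu=1/(4k_*)$ and $\gamma=\nu\theta/8$. We construct families $\Pi^0,\dots,\Pi^{k_*}$ of policies from every start. The family $\Pi^0$ is the one given for $r$. Let $e_k(v,x)$ be the amount by which $\Pi^k$ falls short of $\operatorname{OPT}(v,x)$.

*Construction.* Fix a start $(v,x)$ of depth $t$, and fix $w$. Let $\beta$ be the given policy for $r^{\eta,t,w}$ from this start. Cut the subtree of $v$ at the nodes where $\beta$ stops. At each resulting leaf $c$, replace $r_c(x',\bot)$ by
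$$\max_y\{r_c(x',y)+\text{value of }\Pi^k\text{ from }(c,y)\}.$$
Here $y$ ranges over the choices originally available at $c$, and the value after $\bot$ is zero.

The policy $\beta$ stops only at leaves of the cut tree. Apply Lemma 7 there, and continue the resulting policy by $\Pi^k$. Let $\Pi^{k+1}$ use the best result over all $w$. Choose the accuracies so that the additive term of Lemma 7, the estimated values of $\Pi^k$, and the comparison over $w$ together cost at most $\nu\eta/2$.

*One step.* By backward induction, fix an optimal strategy $\sigma$ for $r$ whose choices depend only on the node and the preceding state. Starting from $(v,x)$, let $S$ and $B$ be the depths at which $\sigma$ and $\beta$ stop on the same random path. Put
$$S'=\min(S-t,w),\qquad B'=\min(B-t,w).$$
Since $\beta$ is $\eta$-optimal with the bonus, its value without the bonus satisfies
$$\operatorname{val}(\beta)+\frac\eta{\theta w}\mathbb EB'\ge\operatorname{OPT}(v,x)+\frac\eta{\theta w}\mathbb ES'-\eta.$$
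Consequently
$$\mathbb ES'-\mathbb EB'\le\theta w,\qquad\operatorname{OPT}(v,x)-\operatorname{val}(\beta)\le2\eta/\theta.\tag{6}$$

Cutting cannot raise the optimum or lower the value of $\beta$. So the term $2\gamma D$ in Lemma 7 is at most $4\gamma\eta/\theta=\nu\eta/2$. One policy for the cut problem follows $\sigma$ up to depth $B$. Writing $u$ for the node at that depth, we get, for every $w$,
$$e_{k+1}(v,x)\le\mathbb E\big[\mathbf 1[S>B]\,e_k(u,\sigma(u))\big]+\nu\eta.\tag{7}$$

**Claim.** *For every start of depth $t$, and for $-1\le j\le J$,*
$$e_k(v,x)\le\eta\big(\Pr[S-t>2^j]+f(k,j)\big),\qquad f(k,j)=4\theta(j+1)+(1-\theta)^{k-j}+k\nu.$$

For $j=-1$ the probability is one, and (7) gives $e_k\le\eta(1+k\nu)$. For $k=0$ and $j\ge0$ we have $f\ge1$. It remains to pass from $k$ to $k+1$ when $j\ge0$. Take $w=2^j$ and put $p=\Pr[B'>S']$.

*Case 1: $p\ge\theta$.* The event $B'>S'$ implies $B>S$, so $\Pr[S>B]\le1-\theta$. Insert the claim for $(k,j)$ in (7):
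$$e_{k+1}(v,x)/\eta\le\Pr[S-B>w]+(1-\theta)f(k,j)+\nu\le\Pr[S-t>w]+f(k+1,j).$$

*Case 2: $p<\theta$.* By (6),
$$\mathbb E(S'-B')_+\le\mathbb E(B'-S')_++\theta w\le2\theta w.$$
So $\Pr[S'-B'>w/2]\le4\theta$. If $S-t\le w$ and $S>B$, then $S-B=S'-B'$. Insert the claim for $(k,j-1)$ in (7):
$$e_{k+1}(v,x)/\eta\le\Pr[S-B>w/2]+f(k,j-1)+\nu\le\Pr[S-t>w]+4\theta+f(k,j-1)+\nu.$$
The last three terms sum to $f(k+1,j)$. This proves the claim.

For $j=J$ the probability in the claim vanishes, and $f(k_*,J)\le\frac18+e^{-3}+\frac14<\frac12$. ∎

*Proof of Lemma 6.* Put $\eta_i=2X^2\,2^{-i}$ and $I=\lceil\log(2X^3)\rceil$. Define families of reward functions backwards. Let $\mathcal R_I=\{r\}$. Let $\mathcal R_i$ consist of each member of $\mathcal R_{i+1}$ together with all its bonus versions with parameter $\eta_i$. Each family has at most $(1+T(J+1))^I=\exp(O(\log^2X))$ members, all of size $X^{O(1)}$.

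Every member of $\mathcal R_0$ is $r$ plus a non-negative function of the depth. A policy that stops only at leaves collects every available bonus. It is therefore $2X^2$-optimal, that is, $\eta_0$-optimal. Lemma 8 turns $\eta_i$-optimal policies for $\mathcal R_i$ into $\eta_{i+1}$-optimal policies for $\mathcal R_{i+1}$, with all members treated in parallel. At the end the error is $\eta_I\le1/X$.

Let $N_q(X)$ be the number of rounds. There are $O(\log X)$ halvings, each with $O(\log X)$ batches of $O(\log^{10}X)$ passes. Thus
$$N_q(X)\le O(\log^{12}X)\,\big(N_{q-1}(X^{O(1)})+1\big).$$
Each of the $q$ levels of recursion changes bounds and accuracies polynomially. Each multiplies the number of estimates at a node by $\exp(O(\log^2X))$, since a node lies below at most $Tq$ starts. ∎

### D. Analysis of MAP: bounded treewidth

We now prove Theorem 3. By (F1) and Lemma 1, it suffices to treat a graph with $n\le2^{O(1/\delta)}$ nodes, where $\delta=\Theta(\varepsilon)$. We obtain errors $O(\delta W)$ and $O(\delta U)$. Running the procedures at a constant factor higher accuracy then meets the hypotheses of Lemma 1.

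Take the tree decomposition in (F2). Assign each potential to the highest bag containing its arguments. Let $\Psi_c$ be the sum of the potentials assigned to bag $c$; it can be read with $O(1)$ probes. Let $W_c$ be the weight assigned within the subtree of $c$. Delete subtrees of weight zero. Add an empty bag above the root and a dummy child below each leaf. Choose among child bags with probabilities proportional to $W_c$. By induction, $P(c)\ge W_c/W$.

Represent each labeling of a bag by one of the $q$ states. A move from $x$ to $y$ is *legal* if both represent labelings and they agree on their common nodes. Set the rewards as follows:

* a legal move into $c$ earns $\Psi_c(y)/(WP(c))\in[0,1]$;
* an illegal move earns $-1$;
* stopping earns $0$.

Conditional on reaching $c$, the expected positive reward in its subtree is at most $W_c/(WP(c))\le1$. So replacing each first illegal move by a stop does not lower a policy's value.

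After this replacement, label each node of $G$ according to its highest bag. Use a default label if the policy has stopped or the bag was deleted. The resulting assignment has $\mathcal H\ge W\cdot\operatorname{val}$. Conversely, each assignment gives a policy of value $\mathcal H/W$. Hence $\operatorname{OPT}=\mathcal H^*/W$ at the root.

The height is $O(1/\delta)$, so Lemma 6 applies with $X=\Theta(1/\delta^2)$. The tree has $2^{O(1/\delta)}$ nodes. Thus $m=\delta^{-O(1)}$ paths per round make all estimates accurate with probability at least $1-\delta^3$. The paths are drawn with the shared coins, so all nodes of $G$ decode the same policy. The expected loss is $O(\delta W)$, and each node makes $\exp(O(\log^{12q+1}(1/\delta)))$ probes.

### E. Analysis of the log-partition function: bounded treewidth

On the tree decomposition, $\ln Z$ is the value at the top bag of the recursion
$$F_c(x)=\ln\sum_{y:\,(x,y)\text{ legal}}\exp\Big(\Psi_c(y)+\sum_{c'\text{ child of }c}F_{c'}(y)\Big).$$
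We use the standard identity $\ln\sum_ye^{z_y}=\mathbb E\max_y(z_y+g_y)$, where the $g_y$ are independent standard Gumbel variables shifted to have mean zero [17]. It is needed only at the $n'\le n$ bags that are highest for some node of $G$. Every other bag has a single legal move.

Clip each $g_y$ to $[-L,L]$, round it to a grid in that interval, and add $L$. With $L=O(\log(1/\delta))$, this gives a variable $\hat g_y\in[0,2L]$ that takes $\delta^{-O(1)}$ values and satisfies $\mathbb E|\hat g_y-L-g_y|\le\delta/q$. Errors in the recursion add over the bags. So using $\hat g$ gives a value within $\delta n$ of $\ln Z+Ln'$.

Now repeat Section V-D, counting the noise at each of these bags as an extra potential of weight $2L$. Replace each such bag, with its subtree, by one copy for each outcome of its noise vector, reached with the corresponding probability. In the rewards, $P(c)$ still denotes the total probability of all copies of bag $c$.

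Legal rewards are non-negative, so neither stopping nor an illegal move helps. Backward induction then shows that $(W+2Ln')\operatorname{OPT}$ is exactly the value of the perturbed recursion. The enlarged tree has height $O(1/\delta)$ and $\exp(O(\delta^{-1}\log(1/\delta)))$ nodes. The same $X$, and again $m=\delta^{-O(1)}$, suffice. Estimating the value of the computed policy gives $\ln Z$ within
$$\delta n+O(\delta^2)(W+2Ln)=O(\delta U),$$
with probability at least $1-\delta^3$. This completes the proof of Theorem 3. ∎

The alphabet cannot be allowed to grow freely in Theorem 3. Lemmas 2, 3 and 5 show that binary trees with $O(1/\varepsilon^2)$ labels need $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ probes.

## VI. Implication: a dichotomy for minor-closed classes

The results above separate the classes covered by [1] into two kinds.

**Theorem 4.** *Fix a proper minor-closed class $\mathcal C$, a degree bound $d\ge3$ and an alphabet with $|\Sigma|\ge2$. For either task of Section II-C, let $Q(\varepsilon)$ be the optimal worst-case number of probes on graphs in $\mathcal C$ of maximum degree at most $d$.*

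*(a) If $\mathcal C$ has bounded treewidth, then $Q(\varepsilon)\le\exp(\log^{O(1)}(1/\varepsilon))$. If moreover $\mathcal C$ contains all trees and $|\Sigma|\ge6$, then $Q(\varepsilon)$ is superpolynomial in $1/\varepsilon$.*

*(b) If $\mathcal C$ has unbounded treewidth, then $Q(\varepsilon)=\exp(\varepsilon^{-1+o(1)})$.*

*Proof.* The hypotheses of Lemma 2 are preserved when extra labels duplicate an existing one. So Theorems 1 and 2 extend to larger alphabets. Part (a) follows from Theorems 3 and 1. In part (b), the lower bound follows from (F3) and Theorem 2. The upper bound follows from (F1) and Lemma 1, by reading entire components. ∎

## VII. Conclusion

On planar graphs of bounded degree, any algorithm must read nearly as much as the algorithm of Jung and Shah, even with binary labels. On graphs of bounded treewidth and degree with a fixed alphabet, sampling reduces the exponential cost to a quasi-polynomial one. It cannot reduce it to a polynomial, even on binary trees.

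Two gaps remain. On trees with a fixed alphabet of at least six labels, the logarithm of the probe complexity lies between about $\log(1/\varepsilon)\log\log(1/\varepsilon)$ and a fixed power of $\log(1/\varepsilon)$. On planar graphs, the exponents differ by a factor of $\log^3(1/\varepsilon)$. Our upper bound also uses advance knowledge of the graph and the weights, and makes no claim about running time.
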